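# THE AND/OR THEOREM FOR ALMOST ALL PERCEPTRONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AND/OR Theorem provides predicates of order 1 whose conjunction and disjunction both have large order. This behaviour is shown to be the rule. For fixed $m\ge2$ and almost every $m$-tuple of predicates of order 1 on $n$ points, every AND/OR formula in the tuple has order at least a positive constant times $n$. For predicates of order 1 invariant under a group with orbit sizes $n_1,\dots,n_r$, none exceeding $n/2$, the largest order of such a formula is $\sum\log(n_i+1)$, up to factors depending only on $m$.

2020 *Mathematics subject classification*: 68Q17, 06E30, 60B20.

## 1. Introduction

A *perceptron* decides a predicate from the sign of a polynomial, and the least degree that suffices is the *order*, or threshold degree, of the predicate. Minsky and Papert [7, Chapter 4] found that a conjunction of two predicates of order 1 can have arbitrarily large order. Bruce and Easdown [3] showed that a single choice of $\psi_1,\dots,\psi_m$ serves for all $2^{m-1}$ formulae obtained by conjoining or disjoining them in turn. Both proofs use majorities on the orbits of a large group.

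On $n$ points these examples have order only $\Theta(\log n)$ for fixed $m$. The upper bound is due to Beigel, Reingold and Spielman [1], and the lower bound to Sherstov [12], improving on O'Donnell and Servedio [10]. Sherstov then constructed two predicates of order 1 whose conjunction has order $\Omega(n)$, first by a random choice [13] and later explicitly [14]. Symmetry is still built into these constructions: a block of variables shares one weight, which serves as a modulus for the other weights. Recent work of Bun and Juvekar [4] gives lower bounds for the sign rank of the class of all conjunctions. None of these results says what happens to a typical pair of predicates.

We ask whether the AND/OR Theorem is typical or exceptional, and how its strength depends on the symmetry imposed. Theorem 8 shows that, for fixed $m$ and with each predicate of order 1 counted once, all but an exponentially small proportion of $m$-tuples give order $\Omega(n)$. This holds simultaneously for every Boolean combination other than the parities and their negations, which always have order at most $m$.

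Theorem 13 finds the largest order, up to constant factors, under any group with no orbit containing more than half the points. For $r\ge2$ orbits of size $k$ it is $\Theta(r\log(k+1))$, and Sherstov's logarithmic and linear bounds are the cases $r=2$ and $k=1$. Symmetry thus weakens the theorem. Merely breaking ties at random in the examples of [3] raises the orders from logarithmic to linear (Corollary 12).

## 2. Preliminaries

Throughout, $R$ is a set of $n\ge1$ points. A subset $X$ is identified with the vector $x\in\{-1,1\}^R$ for which $x_a=1$ exactly when $a\in X$. A *predicate* is a function from this cube to $\{0,1\}$, and square brackets denote the truth value of a statement. A polynomial *represents* $\psi$ if it is positive where $\psi=1$ and negative where $\psi=0$. The *order* of $\psi$ is the least degree of such a polynomial; by [7, 1.5.3] this agrees with the definition by supports. Fixing a variable, or substituting $-x_a$ for $x_{a'}$, cannot increase the order.

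As in [3], $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ consists of the formulae
$$(\cdots((\psi_1*\psi_2)*\psi_3)\cdots)*\psi_m$$
in which each $*$ is $\wedge$ or $\vee$. Call $f:\{0,1\}^m\to\{0,1\}$ *affine* if it is the sum modulo 2 of a constant and some of its variables. For $m\ge2$ no AND/OR formula is affine, as one sees by identifying its first $m-1$ variables.

If $f$ is not affine, then all but two of its variables can be fixed so that the remaining function takes the value 1 an odd number of times. To do this, choose a minimal monomial of degree at least 2 in $f$ modulo 2, set all but two of its variables to 1, and set the variables outside it to 0.

For $t\in\mathbb R^m$ with no zero coordinate put
$$f^*(t)=2f([t_1>0],\dots,[t_m>0])-1 .$$
Functions on the cube are identified with multilinear polynomials. We write $\mathbb E_x$ for the mean over the cube, $\|A\|_p=(\mathbb E_x|A|^p)^{1/p}$ and $\|A\|=\|A\|_2$. Euclidean length is written $|\cdot|$.

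Four known theorems will be used.

**THEOREM 1** (Group Invariance Theorem) [7, 2.3], [3]. *A predicate of order $d$ which is invariant under $\Gamma\le\mathrm{Sym}(R)$ is represented by a $\Gamma$-invariant polynomial of degree $d$. If $\Gamma=\prod\mathrm{Sym}(A_i)$ for a partition of $R$ into sets $A_i$, this is a polynomial of degree at most $d$ in the numbers $|X\cap A_i|$.*

**THEOREM 2** (Bonami) [9, Theorem 9.21]. *If $A$ has degree at most $d$ and $p\ge2$, then $\|A\|_p\le(p-1)^{d/2}\|A\|$.*

**THEOREM 3** (Whitney, Zaslavsky) [15, Theorems 2.5 and 4.12]. *Let $Y$ be a finite, linearly ordered set of nonzero real vectors, no two parallel. Call $S\subseteq Y$ unbroken if no $e\in Y$ lies in the span of the members of $S$ that come after $e$. The number of regions cut out by the hyperplanes $e^\perp$, $e\in Y$, equals the number of unbroken sets.*

**THEOREM 4** (Random sign vectors). *Let $v_1,\dots,v_N$ be independent and uniform in $\{-1,1\}^N$. There are absolute constants $k_0\in\mathbb N$ and $c_0>0$ such that the following hold as $N\to\infty$.*

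(i) [16] *The vectors $v_1,\dots,v_N$ are linearly dependent with probability $(\frac12+o(1))^N$.*

(ii) [6, Section 4] *For $k\le N-k_0$, the span of $v_1,\dots,v_k$ contains a sign vector other than $\pm v_1,\dots,\pm v_k$ with probability $O(N^3(3/4)^N)$.*

(iii) [11, Theorem 4.3] *With probability at least $1-e^{-c_0N}$, every $\theta$ orthogonal to $v_1,\dots,v_{N-1}$ with $|\theta|<c_0\sqrt N e^{c_0N}$ satisfies $\operatorname{dist}(\theta,\mathbb Z^N)\ge c_0\min(|\theta|,\sqrt N)$.*

The next statement is a form of Sherstov's bound for two majorities [12]. We give a short direct proof.

**THEOREM 5** (Quadrants). *Let $f$ be non-affine, $\sigma>0$ and $J$ a positive integer. Suppose that $F$ is a polynomial of degree at most $d$, and that $F(t)f^*(t)>0$ whenever every $|t_j|$ lies in $\{\sigma,2\sigma,4\sigma,\dots,2^{J-1}\sigma\}$. Then $d\ge J/23$.*

PROOF. After rescaling and fixing variables we may suppose that $\sigma=1$, $m=2$, and $f$ takes the value 1 an odd number of times. Write $F=\sum c_\alpha t^\alpha$. For $k\in\mathbb Z^2$ put $Z(k)=\sum|c_\alpha|2^{\alpha\cdot k}$, and draw exponents $\alpha,\alpha'$ independently with probabilities $|c_\alpha|2^{\alpha\cdot k}/Z(k)$.

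Let $k\in\{0,\dots,J-1\}^2$. If one exponent had probability greater than $\frac12$, its term would determine the sign of $F$ at all four points $(\pm2^{k_1},\pm2^{k_2})$. An even number of these signs would then be positive, which is not the case. So $\Pr(\alpha\ne\alpha')\ge\frac12$, and $\Pr(\alpha_j\ne\alpha_j')\ge\frac14$ for at least one $j$. For both values of $j$, with $e_j$ the unit vector,
$$\frac{Z(k+e_j)Z(k-e_j)}{Z(k)^2}=\mathbb E\,\frac{2^{\alpha_j-\alpha_j'}+2^{\alpha'_j-\alpha_j}}2\ge1+\tfrac14\Pr(\alpha_j\ne\alpha_j').$$
Multiply these inequalities over $j$ and $k$. Along each line in direction $e_j$ the left sides telescope to at most $2^d$, since $1\le Z(k+e_j)/Z(k)\le2^d$ on $\mathbb Z^2$. Hence $(17/16)^{J^2}\le2^{2dJ}$, which gives the result. ∎

Our main tool turns a polynomial on the cube into a polynomial in the values of $m$ linear forms. Sherstov [12, 13, 14] introduced reductions of this kind for specially built forms. The one below needs no symmetry, only decay of a characteristic function, of the sort studied in [11]. The harmonic polynomials in its proof are weighted versions of those used on slices of the cube in [5].

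Given $b,w_a\in\mathbb R^m$, put
$$L(x)=b+\sum_{a\in R}x_aw_a,\qquad \Phi(\xi)=\exp\Big(-\tfrac14\sum_{a\in R}\sin^2(\xi\cdot w_a)\Big).$$
Say that $\psi_1,\dots,\psi_m$ *agree with* $L$ if $\psi_j(x)=[L_j(x)>0]$ whenever $L_j(x)\neq0$.

**THEOREM 6** (Reduction). *For $m\ge2$ and $\beta\ge1$ there is $\delta>0$ with the following property. Suppose that every $|w_a|\le1$ and that, for some $T\ge(n+1)^{1/\delta}$,*
$$|b|^2\le\beta\log T,\qquad\int_{1/2\le|\xi|\le T}\Phi(\xi)\,d\xi\le\frac1T. \tag{1}$$
*If $\psi_1,\dots,\psi_m$ agree with $L$ and $f$ is not affine, then $f(\psi_1,\dots,\psi_m)$ has order greater than $\delta\log T$.*

PROOF. The letters $c,C$ denote positive constants depending only on $m$ and $\beta$. We take $\delta$ small in terms of these, which makes $T\ge2^{1/\delta}$ large. Suppose that $P$ represents $f(\psi_1,\dots,\psi_m)$ and has degree $d\le\delta\log T$.

*Step 1: two estimates.* Put $W=\sum w_aw_a^{\mathsf T}$ and $q=q(\xi)=\xi^{\mathsf T}W\xi$. Then
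$$|\xi|^2\log T\le q(\xi)\le n|\xi|^2. \tag{2}$$
The upper bound is clear. If $q(\xi_0)<\log T$ for a unit vector $\xi_0$, then $q\le\log T$ on the ball with centre $\frac34\xi_0$ and radius $1/(4\sqrt n)$. This ball contributes at least $cn^{-m/2}T^{-1/4}>1/T$ to the integral in (1), which is impossible.

Write $I_\xi(A)=\mathbb E_x\big(Ae^{i\xi\cdot L}\big)$ and $\theta_a=\xi\cdot w_a$. Then
$$|I_\xi(A)|\le\|A\|\min\big(1,\,2^{\deg A}\Phi(\xi)\big). \tag{3}$$
For the second bound, expand $e^{i\xi\cdot L}=e^{i\xi\cdot b}\prod(\cos\theta_a+ix_a\sin\theta_a)$. Apply the Cauchy–Schwarz inequality to the two lists of coefficients, with weights $4^k$ and $4^{-k}$ in degree $k$. This gives $|I_\xi(A)|^2\le4^{\deg A}\|A\|^2\prod(1-\frac34\sin^2\theta_a)$, and (3) follows.

Define
$$\lambda(A)=(2\pi)^{-m}\int_{|\xi|\le1/2}I_\xi(A)\,d\xi .$$
This is real when $A$ is real, and $|\lambda(A)|\le\|A\|$.

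*Step 2: harmonic polynomials.* Let $D_j=\sum_aw_{aj}\,\partial/\partial x_a$. Call a real multilinear polynomial $Q$ *harmonic* if $D_jQ=0$ for all $j$. Among homogeneous multilinear polynomials of a given degree, the orthogonal complement of the harmonic ones is the sum of the ranges of the adjoints $D_j^*$. For homogeneous $A$, the function $L_jA$ on the cube equals $D_j^*A$ plus terms of degree at most $\deg A$. Induction on the degree therefore gives, on the cube,
$$P=\sum_{|\alpha|\le d}L^\alpha Q_\alpha, \tag{4}$$
where $|\alpha|=\alpha_1+\dots+\alpha_m$ and each $Q_\alpha$ is harmonic of degree at most $d$.

We claim that every harmonic $Q$ of degree at most $d$ satisfies
$$\lambda(Q^2)\ge cn^{-m/2}\|Q\|^2. \tag{5}$$
Let $\|Q\|=1$ and $|\xi|\le\frac12$, and put $\tau_a=\tan\theta_a$. Under the complex product measure with weights $\frac12(1+i\tau_ax_a)$, the variable $x_a-i\tau_a$ has mean 0 and its square has mean $1+\tau_a^2$. So if $c_S$ is the coefficient of $\prod_{a\in S}x_a$ in $Q(x+i\tau)$, then
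$$I_\xi(Q^2)=e^{i\xi\cdot b}\prod_a\cos\theta_a\;\sum_{|S|\le d}c_S^2\prod_{a\in S}(1+\tau_a^2). \tag{6}$$

Since $Q$ is harmonic, it is unchanged by translation along $\theta$. Hence $Q(x+i\tau)=e^{iD}Q$, where $D=\sum v_a\,\partial/\partial x_a$ and $v=\tau-\theta$. By the Cauchy–Schwarz inequality, $D$ has norm at most $\sqrt d\,|v|$ on multilinear polynomials of degree at most $d$. Now $|v_a|\le\theta_a^2$ and $\tau_a^2\le2|\xi|^2$. Also $\sum\theta_a^4\le|\xi|^2q$, and $d|\xi|^2\le\delta q$ by (2). Thus
$$\|e^{iD}Q-Q\|\le e^{\sqrt\delta\,q}-1,\qquad 1\le\prod_{a\in S}(1+\tau_a^2)\le e^{2\delta q}\quad(|S|\le d).$$
The sum over $S$ in (6) therefore differs from 1 by at most $e^{4\sqrt\delta q}-1$. Using $e^{-s^2/2-s^4}\le\cos s\le e^{-s^2/2}$ for $|s|\le\frac12$, we obtain
$$\big|I_\xi(Q^2)-e^{i\xi\cdot b-q/2}\big|\le e^{-q/2}\Big(e^{4\sqrt\delta q}-1+\frac{q^2}{\log T}\Big). \tag{7}$$

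For $|\xi|>\frac12$ the right side of (7) is at least $e^{-q/2}$, by (2). Consequently $(2\pi)^m\lambda(Q^2)$ differs from
$$\int_{\mathbb R^m}e^{i\xi\cdot b-q/2}d\xi=\frac{(2\pi)^{m/2}e^{-b^{\mathsf T}W^{-1}b/2}}{\sqrt{\det W}}\ge\frac{e^{-\beta/2}}{\sqrt{\det W}}$$
by at most the integral over $\mathbb R^m$ of the right side of (7). The substitution $\zeta=W^{1/2}\xi$ shows that this error is $(\det W)^{-1/2}$ times a quantity tending uniformly to 0 with $\delta$. As $\det W\le n^m$, (5) follows.

*Step 3: averaging over small boxes.* Fix a smooth probability density $g$ on $\mathbb R^m$ which is positive exactly on $(1,2)^m$, and put $g_\alpha=\int y^\alpha g(y)\,dy$. Let $\rho=T^{-1/(2m+3)}$, and take any $t\in\mathbb R^m$ with $\rho^2\le|t_j|\le\rho$ for all $j$. Put $u_j=L_j(x)/t_j$, and define a nonnegative measure on the cube by
$$\nu(A)=|t_1\cdots t_m|^{-1}\,\mathbb E_x\big(A\,g(u)\big).$$
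If $|\alpha|\le4d$ and $\deg A\le4d$, then
$$|\nu(u^\alpha A)-g_\alpha\lambda(A)|\le C^{d+1}\rho\|A\|. \tag{8}$$

To see this, let $G(y)=y^\alpha g(y)$. Its derivatives of order at most $m+1$ are bounded by $C^{d+1}$, so its Fourier transform satisfies
$$|\hat G(\zeta)-g_\alpha|\le C^{d+1}|\zeta|,\qquad|\hat G(\zeta)|\le C^{d+1}(1+|\zeta|)^{-m-1}.$$
Fourier inversion gives
$$\nu(u^\alpha A)=(2\pi)^{-m}\int\hat G(t_1\xi_1,\dots,t_m\xi_m)\,I_\xi(A)\,d\xi .$$
The range $|\xi|\le\frac12$ contributes $g_\alpha\lambda(A)$, with error at most $C^{d+1}\rho\|A\|$. By (1) and (3), the range $\frac12\le|\xi|\le T$ contributes at most $C^{d+1}\|A\|/T$. The range $|\xi|\ge T$ contributes at most $C^{d+1}\rho^{-2m-2}\|A\|/T=C^{d+1}\rho\|A\|$. This proves (8).

*Step 4: the reduced polynomial.* Put
$$F(t)=\sum_{|\alpha|\le d}g_\alpha\lambda(Q_\alpha)\,t^\alpha .$$
We show that $F(t)f^*(t)>0$ for every $t$ as in Step 3. Write $P_\alpha=t^\alpha Q_\alpha$ and $N=(\sum\|P_\alpha\|^2)^{1/2}$. By (4), $P=\sum u^\alpha P_\alpha$, so $N>0$. This sum has at most $C^d$ terms. By Hölder's inequality and Theorem 2, the norm of a product of at most four of the $P_\alpha$ is at most $C^d$ times the product of their norms. Expanding and applying (8), we get
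$$|\nu(P)-F(t)|\le C^{d+1}\rho N,\qquad\nu(P^4)\le C^{d+1}N^4,$$
$$\nu(P^2)\ge\int\lambda\Big(\big(\textstyle\sum y^\alpha P_\alpha\big)^2\Big)g(y)\,dy-C^{d+1}\rho N^2 .$$

For each $y$ the polynomial $\sum y^\alpha P_\alpha$ is harmonic, so (5) applies to it. Moreover a real polynomial $p=\sum p_\alpha y^\alpha$ of degree at most $d$ satisfies $\sum p_\alpha^2\le C^{d+1}\int p^2g$. This follows by expanding $p$ in products of orthonormal Legendre polynomials on $[\frac54,\frac74]^m$, whose coefficients are at most $C^{d+1}$. Apply it to the coefficient in $\sum y^\alpha P_\alpha$ of each monomial in $x$. The integral in the last display is then seen to be at least $C^{-d-1}n^{-m/2}N^2$.

Thus, with $B=C^{d+1}n^m\ge1$ for a suitable $C$,
$$|\nu(P)-F(t)|\le B\rho N,\qquad\nu(P^2)\ge(B^{-1}-B\rho)N^2,\qquad\nu(P^4)\le BN^4 .$$
Since $d\le\delta\log T$ and $n\le T^\delta$, we have $3B^3\rho<1$ for small $\delta$. Hölder's inequality now gives
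$$\nu(|P|)\ge\frac{\nu(P^2)^{3/2}}{\nu(P^4)^{1/2}}\ge\frac N{3B^2}>B\rho N .$$
On the support of $\nu$ each $L_j$ has the sign of $t_j$, so $f^*(t)\nu(P)=\nu(|P|)$. Hence $F(t)f^*(t)>0$.

Theorem 5, with $\sigma=\rho^2$ and $J=1+\lfloor\log_2(1/\rho)\rfloor$, yields $d\ge\log T/(23(2m+3))$. For small $\delta$ this contradicts $d\le\delta\log T$. ∎

**COROLLARY 7.** *For $m\ge2$ and $0<\gamma\le1$ there are $c,K>0$ with the following property. Let $h\ge K\log(n+1)$, and let $b$ and the $w_a$ be random, with $|w_a|\le1$, $|b|^2\le h$ and*
$$\mathbb E\,\Phi(\xi)\le e^{-\gamma h}\quad\text{for }\tfrac12\le|\xi|\le e^{\gamma h}.$$
*Then, with probability at least $1-e^{-ch}$, the order of $f(\psi_1,\dots,\psi_m)$ exceeds $ch$ for all non-affine $f$ and all $\psi_1,\dots,\psi_m$ agreeing with $L$.*

PROOF. Take $\beta=(2m+2)/\gamma$ and $T=e^{h/\beta}$. By Markov's inequality, (1) fails with probability at most $T(2T)^me^{-\gamma h}=2^me^{-\gamma h/2}$. For large $K$ this is at most $e^{-\gamma h/4}$, and also $T\ge(n+1)^{1/\delta}$. ∎

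## 3. The main theorem

In this section predicates are counted as functions, regardless of the weights used to represent them.

**THEOREM 8.** *For each $m\ge2$ there is $c>0$ such that the following holds for all sufficiently large $n$. For all but a proportion $e^{-cn}$ of the $m$-tuples $(\psi_1,\dots,\psi_m)$ of predicates of order 1 on $R$, and for every non-affine $f$, the predicate $f(\psi_1,\dots,\psi_m)$ has order greater than $cn$. In particular this is true of every member of*
$$\mathrm{AND/OR}(\psi_1,\dots,\psi_m).$$

No predicate has order greater than $n$, and an affine $f$ gives order at most $m$, by multiplying representing polynomials. So the growth rate and the class of functions $f$ are both best possible. We note two consequences before giving the proof.

**COROLLARY 9.** *For each $m\ge2$ there is $c'>0$ such that, for large $n$, there are at least $e^{c'n}$ predicates of order 1 on $R$ for which every AND/OR formula in any $m$ distinct ones has order greater than $c'n$.*

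PROOF. Choose $\lfloor e^{cn/2m}\rfloor$ predicates independently and uniformly, and take a union bound over ordered $m$-tuples of distinct indices. The predicates so obtained are distinct, because their pairwise conjunctions have large order. ∎

**COROLLARY 10.** *There is $c'>0$ such that, for large $n$, at most a proportion $e^{-c'n}$ of the predicates of order 1 can be approximated within $\frac15$ at every point by a quotient of polynomials of degree at most $c'n$.*

PROOF. We argue as in [1]. If $p_1/q_1$ and $p_2/q_2$ are such approximations to $\psi_1$ and $\psi_2$, then $q_1^2q_2^2(p_1/q_1+p_2/q_2-\frac32)$ represents $\psi_1\wedge\psi_2$. Take $c'=c/4$, with $c$ from Theorem 8 for $m=2$. The square of the proportion in question is then at most $e^{-cn}$. ∎

PROOF OF THEOREM 8. Let $Y=\{(1,x):x\in\{-1,1\}^R\}\subseteq\mathbb R^{n+1}$, with coordinates indexed by $\{0\}\cup R$. The predicates of order at most 1 correspond to the regions cut out by the hyperplanes $e^\perp$, $e\in Y$. Only two of these predicates are constant, so we may count regions.

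Up to signs, a uniform $n$-subset of $Y$ consists of $n$ independent sign vectors conditioned on an event of probability $1-o(1)$. We may therefore apply Theorem 4 to it, with $N=n+1$.

*Step 1: there are at least $e^{-o(n)}\binom{2^n}{n}$ regions.* The argument refines the counts of Zuev [17] and of Kahn, Komlós and Szemerédi [6]. Let $S$ be a uniform $n$-subset of $Y$. By Theorem 4(i), $S$ is linearly independent with probability $1-o(1)$, and the expected size of $Y\cap\operatorname{span}S$ is at most $2^n(\frac12+o(1))^n=e^{o(n)}$. By Theorem 4(ii) and a union bound, with probability $1-o(1)$ no $n-k_0$ members of $S$ span a further member of $Y$. So for some $U=e^{o(n)}$, at least half of all $S$ are independent, have this last property, and satisfy $|Y\cap\operatorname{span}S|\le U$.

Order $Y$ at random. Such a set $S$ is unbroken if the first $k_0$ members of $Y\cap\operatorname{span}S$ belong to $S$. Indeed, a vector $e$ violating the definition would lie outside $S$, by independence, and would then be spanned by the other $n-k_0$ members of $S$. Thus $S$ is unbroken with probability at least $U^{-k_0}$. By Theorem 3 there are at least $\frac12U^{-k_0}\binom{2^n}n$ regions.

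*Step 2: almost every region has a good vector in its closure.* For a small absolute constant $0<\kappa<\frac12$, call $z\in\mathbb R^{n+1}$ *good* if $|z|^2=n+1$ and
$$\sum_a\sin^2(sz_a)\ge\kappa n\quad\text{for }1\le|s|\le e^{\kappa n}. \tag{9}$$
Apply Theorem 4(iii) to $\theta=sz/\pi$, using $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$. It shows that, for all but a proportion $e^{-\kappa n}$ of the $n$-subsets $S$, every $z\perp S$ with $|z|^2=n+1$ is good.

In any finite arrangement of affine hyperplanes, the regions can be given distinct labels of the following kind. A label is a set of the hyperplanes with independent normals, and the closure of the region contains a nonempty relatively open part of their intersection. This follows by induction on the number of hyperplanes, starting with the empty label. When a new hyperplane cuts a region, at least one half can keep the old label. The other half receives the new hyperplane together with the label of the common wall, regarded as a region of the arrangement induced on the new hyperplane.

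Fix $e_0\in Y$ and apply this labelling in the $n$-dimensional affine space $\{z:z\cdot e_0=1\}$. That space meets one region from each opposite pair. There are only $O(n^22^{-n})\binom{2^n}n$ labels with fewer than $n$ members. A region whose label has $n$ members has in its closure a nonzero vector orthogonal to the corresponding $n$-subset of $Y$. So $O(e^{-\kappa n})\binom{2^n}n$ regions have no good vector in their closures. By Step 1 these form a proportion at most $e^{-\kappa n/2}$ of all regions, for large $n$.

*Step 3: applying Corollary 7.* Choose $m$ regions independently and uniformly. In the $j$th predicate replace each $x_a$ by $\varepsilon_{aj}x_a$, where the $\varepsilon_{aj}$ are independent uniform signs. The resulting tuple $(\psi_1,\dots,\psi_m)$ is still uniform. Except with probability $me^{-\kappa n/2}$, the chosen regions have good vectors $z^1,\dots,z^m$ in their closures. Condition on such a choice, and put
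$$v_0=(z_0^1,\dots,z_0^m),\qquad v_a=(\varepsilon_{a1}z_a^1,\dots,\varepsilon_{am}z_a^m).$$
Then $\psi_1,\dots,\psi_m$ agree with $v_0+\sum x_av_a$.

Fix an integer $M\ge\sqrt{4m/\kappa}$ and let $R'=\{a\in R:|v_a|\le M\}$. This set does not depend on the signs. The squared lengths of $v_0$ and the $v_a$ sum to $m(n+1)$, so for large $n$ at most $\kappa n/2$ of the $n+1$ indices lie outside $R'$. Starting from $v_0$, fix the variables outside $R'$ one at a time, so that each $x_av_a$ has nonpositive inner product with the sum so far. The final sum has squared length at most $m(n+1)$. After division by $M$ we have a form $L$ on $R'$ with $w_a=v_a/M$, $|w_a|\le1$ and $|b|^2\le n$.

Let $\frac12\le|\xi|\le e^{\kappa n/2}$. Choose $j$ with $|\xi_j|\ge1/(2m)$, and put $y_a=\xi_jz^j_a/M$. Then $\xi\cdot w_a=\varphi_a+\varepsilon_{aj}y_a$, where $\varphi_a$ does not involve $\varepsilon_{aj}$. We have $e^{-s/4}\le1-s/8$ on $[0,1]$, and
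$$\sin^2(\varphi+y)+\sin^2(\varphi-y)\ge\tfrac12\sin^22y .$$
Averaging over the signs therefore gives
$$\mathbb E\,\Phi(\xi)\le\exp\Big(-\tfrac1{32}\sum_{a\in R'}\sin^22y_a\Big).$$
Put $k=mM$. Since $|\sin ky|\le k|\sin y|$, condition (9) with $s=2m\xi_j$ shows that the last sum is at least $\kappa n/(2k^2)$.

Corollary 7 now applies on $R'$, with $h=n$ and $\gamma=\kappa/(64k^2)$. Fixing variables did not increase any order, so Theorem 8 follows. ∎

## 4. Invariant predicates

Let $\Gamma\le\mathrm{Sym}(R)$ have orbits $A_1,\dots,A_r$ of sizes $n_1\ge\dots\ge n_r$, and put
$$H=\sum_{i=1}^r\log(n_i+1).$$
Note that $H\ge\log(n+1)$ and $H\ge r\log2$. By Theorem 1, a $\Gamma$-invariant predicate of order 1 can be represented with one weight for each orbit. We begin by choosing these weights at random.

**THEOREM 11.** *For $m\ge2$ and $D\ge1$ there are $c,K>0$ with the following property. Let $\omega_{ij}$ be independent random variables in $[-1,1]$, and put*
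$$\psi_j=\Big[\sum_{i=1}^r\omega_{ij}\sum_{a\in A_i}x_a>0\Big]\qquad(j=1,\dots,m).$$
*Let $h\ge K\log(n+1)$. Suppose that, for each $j$, the indices $i$ for which $\omega_{ij}$ has a density bounded by $D$ contribute at least $h$ to the sum $H$. Then, with probability at least $1-e^{-ch}$, the order of $f(\psi_1,\dots,\psi_m)$ exceeds $ch$ for every non-affine $f$.*

In particular, if all the weights are uniform on $[-1,1]$ and $H\ge K\log(n+1)$, one may take $h=H$.

PROOF. Take $b=0$ and $w_a=(\omega_{i1},\dots,\omega_{im})/m$ for $a\in A_i$. Given $|\xi|\ge\frac12$, choose $j$ with $|\xi_j|\ge1/(2m)$. If $\omega_{ij}$ has density at most $D$, then $\theta=\xi\cdot w_a$ modulo $\pi$ has density at most $D(1+2m^2)$. Hence
$$\mathbb E\exp(-\tfrac14n_i\sin^2\theta)\le\min(1-c_1,\,C_1n_i^{-1/2})\le(n_i+1)^{-\gamma},$$
where $c_1,C_1$ and $\gamma\le1$ are positive and depend only on $m$ and $D$. Different orbits have independent weights, so $\mathbb E\,\Phi(\xi)\le e^{-\gamma h}$. Now apply Corollary 7. ∎

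The predicates of [3] are $[\,|X\cap B_j|\ge k\,]$ for disjoint sets $B_1,\dots,B_m$ of size $2k$. The next ones differ from them only when $|X\cap B_j|=k$.

**COROLLARY 12** (Breaking ties). *Fix $m\ge2$, let the $u_a$ be independent and uniform on $[0,1]$, and put*
$$\psi_j=\Big[\sum_{a\in B_j}\Big(1+\frac{u_a}{2k}\Big)x_a>0\Big].$$
*There is $c>0$, depending only on $m$, such that for large $k$, with probability at least $1-e^{-ck}$, every member of $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ has order greater than $ck$.*

PROOF. Divide each $B_j$ into pairs $\{a,a'\}$ and substitute $x_{a'}=-x_a$. After rescaling, the weights become $u_a-u_{a'}$, which are independent and have density at most 1. Apply Theorem 11 with the trivial group and $h=k\log2$. ∎

The quantity $H$ also bounds the order from above.

**THEOREM 13.** *There are absolute constants $c,C>0$ such that the following hold for every $\Gamma$ and every $m\ge2$.*

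(i) *Every Boolean combination of $m$ $\Gamma$-invariant predicates of order 1 has order at most $CHm\log m$.*

(ii) *If $r\ge2$, there are $\Gamma$-invariant predicates $\psi_1,\dots,\psi_m$ of order 1 such that every member of $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ has order at least $c(H-\log(n_1+1))$. This is at least $cH/2$ when $n_1\le n/2$.*

No claim of sharpness is made when one orbit accounts for nearly all of $H$.

For fixed $m$ and $r\ge2$ orbits of size $k$, Cramer's rule and [1] give the upper bound $O(r\log(rk))$. To reach $O(H)$ we cut the domain into pieces on which the linear forms vary less. This is done by comparing integer determinants, in the spirit of Bombieri and Pila [2].

Let $G=\prod_i\{0,\dots,n_i\}$, so that $|G|=e^H$. If $\ell$ is a polynomial of degree at most 1 with no zero on $G$, its *spread* on a nonempty set $V\subseteq G$ is $\log(\max_V|\ell|/\min_V|\ell|)$.

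**LEMMA 14.** *Suppose that $\ell$ has spread $\Lambda\ge60H$ on $V$. Then there is a polynomial $q$ of degree at most $1+24rH/\Lambda$ such that $\{y\in V:q(y)\ne0\}$ is nonempty and $\ell$ has spread at most $\frac23\Lambda$ on it.*

PROOF. Scale $\ell$ so that $\min_V|\ell|=1$. Put $K=\Lambda/(6H)\ge10$ and
$$A=\{y\in V:|\ell(y)|\le e^{\Lambda/3}\},\qquad B=\{y\in V:|\ell(y)|\ge e^{2\Lambda/3}\}.$$
Let $h_j$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $j$. Let $k\ge1$ be least with $h_k\le Kh_{k-1}$, and write $h=h_{k-1}$. Then $\sum_{j<k}h_j\le2h$. If $k>1$, then
$$K^{k-1}<h\le\binom{r+k-1}{k-1}\le\Big(e+\frac{er}{k-1}\Big)^{k-1}.$$
So in every case $k\le1+4r/K=1+24rH/\Lambda$. It is enough to find a polynomial of degree at most $k$ which vanishes on $A$, or on $B$, but not on all of $V$. Suppose that there is none.

Order the monomials by degree and then lexicographically. Call a monomial *standard* if on $V$ it is not a linear combination of earlier ones. The list $M_j$ of standard monomials of degree at most $j$ has $h_j$ members, and every divisor of a standard monomial is standard. So for $1\le p\le k$, at most $h_{k-p}$ members of $M_k$ are divisible by $y_i^p$. It follows that the exponents of $y_i$ in the members of $M_k$ sum to at most $2h$.

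For a list $E$ of functions and $S\subseteq V$, let $\operatorname{vol}_S(E)$ be the square root of the Gram determinant of $E$ in $\mathbb R^S$. Hadamard's inequality gives
$$\operatorname{vol}_V(M_{k-1}),\ \operatorname{vol}_V(M_k)\ \le\ |G|^{h_k/2}\prod_in_i^{2h}\ \le\ \Delta,\qquad\text{where }\Delta=e^{(K/2+2)Hh}.$$
By our supposition, the Gram determinants of $M_k$ on $A$ and of $M_{k-1}$ on $B$ are nonzero. They are integers, so both are at least 1.

The list $E=\ell M_{k-1}$ is independent on $V$ and lies in the span of $M_k$. Extend it to a basis of that span. Every Gram–Schmidt distance is at least as large on $V$ as on $A$, and the ratio of the two volumes is the same for all bases. Hence
$$\frac{\operatorname{vol}_V(E)}{\operatorname{vol}_A(E)}\le\frac{\operatorname{vol}_V(M_k)}{\operatorname{vol}_A(M_k)}\le\Delta .$$
On the other hand, the bounds for $|\ell|$ on $B$ and on $A$ give
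$$\operatorname{vol}_V(E)\ge\operatorname{vol}_B(E)\ge e^{2\Lambda h/3},\qquad\operatorname{vol}_A(E)\le e^{\Lambda h/3}\Delta .$$
Thus $e^{\Lambda h/3}\le\Delta^2$, that is, $2K\le K+4$. This is false since $K\ge10$. ∎

PROOF OF THEOREM 13. (i) By Cramer's rule, a predicate of order 1 is represented by a polynomial of degree 1 whose absolute values on the cube lie between 1 and $(n+2)!$. If the predicate is invariant, averaging over $\Gamma$ preserves these bounds. So $\psi_j=[\ell_j(y)>0]$, where $y_i=|X\cap A_i|$ and $\ell_j$ has spread at most $\log((n+2)!)$ on $G$.

Let $f$ be any Boolean function. We show by induction on $|V|$ that, for every $V\subseteq G$, some polynomial of degree at most $CHm\log m$ has the sign $f^*(\ell_1,\dots,\ell_m)$ throughout $V$. The empty case is trivial.

For nonempty $V$, apply Lemma 14 repeatedly to $\ell_1$, passing each time to the subset it provides, until the spread is less than $60H$. There are $O(\log(n+1))$ steps. The spreads decrease geometrically, so the terms $24rH/\Lambda$ sum to $O(r)$. The product of the polynomials used therefore has degree $O(H)$. Continue in the same way with $\ell_2,\dots,\ell_m$. We obtain a polynomial $q$ of degree $O(mH)$ such that $V'=\{y\in V:q(y)\ne0\}$ is nonempty and every $\ell_j$ has spread less than $60H$ on $V'$. Rescale so that $1\le|\ell_j|\le2^J$ on $V'$, with $J=O(H)$.

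On $V'$ we use the construction of [8] and [1]. Let $s$ be least with $9^s\ge2m$, and put
$$p(t)=\prod_{i=0}^J(t+2^i)^{2s},\qquad P=\sum_{\sigma\in\{-1,1\}^m}f^*(\sigma)\prod_{j=1}^mp(\sigma_j\ell_j).$$
For $1\le t\le2^J$, every ratio $|t-2^i|/(t+2^i)$ is at most 1, and one of them is at most $\frac13$. Hence $0\le p(-t)\le p(t)/(2m)$. Since $(1+1/(2m))^m<2$, the term of $P$ with $\sigma_j=\operatorname{sgn}\ell_j$ for all $j$ outweighs all the others together. So $P$ has the required sign on $V'$, and its degree is $O(Hm\log m)$.

By induction some $P_0$ serves for $V\setminus V'$. Then $P_0+Mq^2P$ serves for $V$ when $M$ is large, and it obeys the same degree bound. Taking $V=G$ proves (i).

(ii) It suffices to treat $m=2$, since we may take $\psi_1=\dots=\psi_{m-1}$. Delete $n_1-n_2$ points from $A_1$. Let $n'$ be the number of points that remain, and $H'\ge H-\log(n_1+1)$ the new value of $H$. A predicate on the smaller set given by a linear inequality in the numbers $|X\cap A_i|$ extends, by the same inequality, to a $\Gamma$-invariant predicate on $R$. Orders do not decrease under this extension, so we may work on the smaller set.

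Let $K$ be the constant of Theorem 11 for $m=2$ and $D=1$. If $H'\ge K\log(n'+1)$, that theorem with uniform weights supplies the predicates.

Otherwise let $A$ and $B$ be the unions of the odd-numbered and the even-numbered blocks. The first two blocks now have equal size, so $|A|\ge|B|\ge n'/3$. Put
$$t_1=|X\cap A|-\lfloor|A|/2\rfloor,\qquad t_2=|X\cap B|-\lfloor|B|/2\rfloor,\qquad\psi_j=[t_j>0].$$
The conjunction and the disjunction are not constant. By Theorem 1 for $\mathrm{Sym}(A)\times\mathrm{Sym}(B)$ and Theorem 5, both have order at least $\max(1,\lfloor\log_2|B|\rfloor/23)$. This is at least a constant multiple of $\log(n'+1)$, and hence of $H'$.

Finally, if $n_1\le n/2$ then $n_1+1\le\prod_{i\ge2}(n_i+1)$, so $\log(n_1+1)\le H/2$. ∎
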